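\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}

\title[Size-age models with habitat-dependent growth]{Null Controllability of Size-Age Structured Populations with Habitat-Dependent Growth: a Gevrey Threshold for the Birth Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a linear population model structured by age, size and position, with a control localized in the three variables. The growth rate $v(x)g(s)$ depends on the position, the maximal size is not reached in finite time, and the mortality depends only on age. We prove null controllability for every positive Lipschitz $v$, provided that all newborns cross the control window before maturity and that the birth kernel is of Gevrey--Beurling class $2$ in the size of the newborn, measured in units of growth time.

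The exponent $2$ is sharp when $v$ has a degenerate interior global extremum whose value is not taken on the closure of the control region. In that case, for each $\theta>2$, a generic kernel of class $\theta$ gives a system that is not null controllable in any time, even if all ages and sizes are controlled. The same failure occurs when newborns inherit the size of their parent. For such $v$, for a generic kernel of class $\theta\in(1,2]$, and for a window as above whose lower size bound causes no delay, the minimal control time is the maximal age plus the first controlled age.
\end{abstract}

\maketitle

\begin{center}
Keywords: population dynamics, null controllability, Kolmogorov equation, Gevrey classes.\smallbreak
AMS subject classifications: 93B05, 92D25, 35K65
\end{center}

\section*{Introduction}

Models that follow the age, the size and the position of individuals are a classical tool of population dynamics \cite{Webb}. Simpor\'e \cite{Sim} proved their null controllability for two birth laws. In the first one, the size of a newborn is random and is described by a kernel. In the second one, the newborn has the size of its parent. The time obtained for the second law is never longer than for the first, and \cite{Sim} concludes that a random size at birth slows the control down. The kernel is only required to be continuous.

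That analysis rests on the assumption that individuals of equal size grow at the same speed wherever they live. In a real habitat, growth varies with temperature and food. We ask what becomes of the two birth laws when the growth rate depends on the position.

The comparison changes completely. Suppose that growth is of von Bertalanffy type and that the habitat contains a patch of slowest growth lying away from the control region. Then inherited size is never null controllable. A random size at birth restores null controllability if its distribution is smooth enough, and the required smoothness is exactly the Gevrey class $2$.

The first part of the paper treats the probabilistic birth law and the second part treats inherited size. The third part is an appendix with the proofs of two propositions on a single cohort.

\section{Habitat-dependent growth with probabilistic birth}

\subsection{The model, the assumptions and the notations}

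Let $\Omega\subset\R^n$ be a smooth, bounded, connected open set and let $\omega\subset\Omega$ be open and nonempty. Let $0\le a_1<a_2\le A$ and $0\le s_1<s_2\le S$. We call $(a_1,a_2)\times(s_1,s_2)$ the \emph{window}, and $m$ is the characteristic function of $\omega\times(a_1,a_2)\times(s_1,s_2)$. The density $y(x,a,s,t)$ solves
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_ty+\partial_ay+v(x)\,\partial_s\big(g(s)y\big)-\Delta y+\mu(a)y=mu,\\
&\partial_\nu y=0\ \text{ on }\partial\Omega,\qquad y(x,a,0,t)=0,\\
&y(x,0,s,t)=\int_0^A\!\!\int_0^S\beta(a,\hat s,s)\,y(x,a,\hat s,t)\,d\hat s\,da,\\
&y(\cdot,0)=y_0\in K:=L^2(\Omega\times(0,A)\times(0,S)).
\end{aligned}\right.
\end{equation}
The system is \emph{null controllable in time $T$} if for each $y_0\in K$ some $u\in L^2(0,T;K)$ gives $y(\cdot,T)=0$. No sign condition is imposed on $y$ or $u$. The standing assumptions are the following.

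\begin{itemize}
\item[\bf(H1)] $\mu\ge0$, and $\mu\in L^1(0,a)$ for every $a<A$.
\item[\bf(H2)] $g\in C^1([0,S])$, $g>0$ on $[0,S)$, and $g(S)=0$.
\item[\bf(H3)] $v$ is Lipschitz on $\overline\Omega$, with $v_-:=\min v>0$. We write $v_+:=\max v$.
\item[\bf(H4)] $\beta\ge0$ is bounded and measurable, and vanishes if $a<\hat a$ or $s>s_e$. Here $\hat a\in(0,A)$ and $s_e\in(0,S)$ are fixed.
\end{itemize}

Let $G(s)=\int_0^s d\sigma/g(\sigma)$. By (H2) we have $G(S)=+\infty$, which is the regime of \cite[Theorem 1.2]{Sim}. The main example is the von Bertalanffy law $g(s)=S-s$.

We measure size by $r=G(s)$, and we put $r_1=G(s_1)$, $r_2=G(s_2)\le+\infty$ and $r_e=G(s_e)$. In this variable the kernel becomes
\[
\gamma(a,r',r)=g(s)\,\beta(a,\hat s,s),\qquad r'=G(\hat s),\quad r=G(s).
\]
Functions of $r>0$ are extended by zero to $r<0$. The Fourier transform in $r$ is written with a superscript:
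\[
f^\xi=\int_\R e^{-i\xi r}f(r)\,dr .
\]

For $\theta>1$, let $\BB_\theta$ be the set of kernels satisfying (H4) such that $\gamma$ is continuous on $[\hat a,A]\times[0,\infty)\times\R$ and
\[
p_k(\gamma):=\sup_{a,r',\xi}\ e^{k|\xi|^{1/\theta}}\,|\gamma^\xi(a,r')|<\infty\qquad\text{for all }k\in\mathbb N .
\]
This is the Gevrey--Beurling class of order $\theta$ in the size of the newborn, and it increases with $\theta$. The condition holds, for instance, if $|\partial_r^j\gamma|\le C^{j+1}(j!)^{\theta'}$ for all $j$ and some $\theta'<\theta$. No derivative in the variables of the parent is required.

With the norms $p_k$, the set $\BB_\theta$ is a closed cone in a Fr\'echet space, hence a complete metric space. A property holds for \emph{generic} $\beta\in\BB_\theta$ if it holds on a dense $G_\delta$ subset.

The positive result needs a condition on the window.

\begin{itemize}
\item[\bf(H5)] $T_1:=\max\{a_1,\ r_1/v_-\}<\min\{a_2,\hat a\}$, and $r_e+v_+a_1<r_2$.
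\end{itemize}

The negative results need a condition on the habitat.

\begin{itemize}
\item[\bf(H6)] $v$ attains its minimum or its maximum at a point $x_0\in\Omega$ such that
\[
d:=\min_{\overline\omega}|v-v(x_0)|>0,\qquad
\Lambda:=\limsup_{x\to x_0}\frac{|v(x)-v(x_0)|}{|x-x_0|^2}<\infty .
\]
\end{itemize}

Let $\lambda_B$ be the first Dirichlet eigenvalue of the unit ball of $\R^n$. Under (H6) we define
\begin{equation}\label{Tstar}
T_*=\frac{(d/5)^{3/2}}{4\,\|\nabla v\|_\infty\sqrt{2\lambda_B\Lambda}}\in(0,+\infty].
\end{equation}
Thus $T_*=+\infty$ when the extremum is \emph{degenerate}, by which we mean $\Lambda=0$. This is the case if $v$ is constant near $x_0$.

\subsection{Main results and comments}

\subsubsection{Main results}

\begin{theorem}\label{pos}
Assume \emph{(H1)--(H5)} and one of the following conditions:
\begin{enumerate}
\item[(i)] $\beta\in\BB_2$;
\item[(ii)] $v$ is smooth and has no critical point in $\overline\Omega$.
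\end{enumerate}
Then \eqref{sys} is null controllable in every time $T>A+T_1$.
\end{theorem}

\begin{theorem}\label{neg}
Assume \emph{(H1)--(H3)} and \emph{(H6)}. The window is arbitrary and may be all of $(0,A)\times(0,S)$.
\begin{enumerate}
\item[(i)] Let $\theta>2$. For generic $\beta\in\BB_\theta$, system \eqref{sys} is not null controllable in any time $T<T_*$.
\item[(ii)] Let $\theta>1$. For generic $\beta\in\BB_\theta$, system \eqref{sys} is not null controllable in any time $T<\min\{A,T_*\}+a_1$.
\end{enumerate}
\end{theorem}

The two theorems give the threshold and the minimal time at once.

\begin{corollary}\label{cor}
Assume \emph{(H1)--(H3)}, \emph{(H5)} and \emph{(H6)}, and let $\theta>1$.
\begin{enumerate}
\item[(i)] Suppose that $\Lambda=0$. Then every $\beta\in\BB_\theta$ makes \eqref{sys} null controllable in some time if and only if $\theta\le2$.
\item[(ii)] Suppose that $T_*\ge A$, $r_1\le v_-a_1$ and $\theta\le2$. Then, for generic $\beta\in\BB_\theta$, the infimum of the null control times equals $A+a_1$.
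\end{enumerate}
\end{corollary}

\subsubsection{Comments}

\textbf{Meaning of the constraints.} The first inequality in (H5) says that the smallest and slowest newborn enters the window before the ages $a_2$ and $\hat a$. The second says that the largest and fastest newborn is still smaller than $s_2$ at age $a_1$. It is automatic if $s_2=S$.

Assumption (H6) describes a refuge, namely a place where growth is slower, or faster, than anywhere in $\overline\omega$. Dilating $\Omega$, $\omega$ and $v$ by a factor $R$ multiplies $T_*$ by $R^2$. Hence, even for a nondegenerate extremum, $T_*$ exceeds $A+T_1$ in a large habitat, and the generic control time then jumps as $\theta$ crosses $2$.

\smallbreak
\textbf{Meaning of the results.} A fine oscillation of the size distribution inside the refuge is erased by diffusion before it reaches $\omega$, because neighbouring individuals grow at different speeds. Removing an oscillation of frequency $\xi$ therefore costs about $e^{c\sqrt\xi}$. A kernel of class $\theta$ can pass this oscillation to the next generation with a factor close to $e^{-\xi^{1/\theta}}$. The two effects balance at $\theta=2$.

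The initial population may contain any oscillation, so one has to wait for its death. This explains why the time $A$ replaces the time $A-a_2$ of \cite{MTZ1,Sim}. An arbitrarily weak heterogeneity is enough. Indeed, let $v_0\ge0$ be smooth, zero on a ball and positive on $\overline\omega$. Then $v=1+\varepsilon v_0$ has $T_*=+\infty$ for every $\varepsilon>0$.

\smallbreak
\textbf{Related works.} The controllability of age-structured populations with diffusion goes back to Ainseba and Ani\c ta \cite{AA}; see also Hegoburu and Tucsnak \cite{HT}. Maity, Tucsnak and Zuazua \cite{MTZ1} localized the control in age. Their abstract theorem \cite{MTZ2} transfers null controllability from the equation of one cohort to the population. For transport equations with nonlocal terms and without diffusion, Olive \cite{Olive} has recently obtained the minimal time under the Fattorini--Hautus test. Size structure was added in \cite{FY,SB,SEB,Sim}. As far as we know, the growth rate is independent of $x$ in all the null controllability results for these models.

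When $v$ is not constant, a cohort solves the equation of Kolmogorov type
\begin{equation}\label{cohort}
\partial_aw+v(x)\partial_rw-\Delta w=\one_\omega U,\qquad \partial_\nu w=0 .
\end{equation}
For particular drifts in one space dimension, critical points of $v$ are known to create a minimal time or to destroy null controllability \cite{Bea,BHHR,DR}. Koenig \cite{Koe} showed that localizing the control in the transport variable can also destroy it. For the Grushin equation, Beauchard, Miller and Morancey \cite{BMM} showed that regularity of the data can make up for such an obstruction. We use the same principle, with the birth kernel as the source of regularity.

\subsubsection{What is new}
\begin{itemize}
\item Theorem \ref{pos}(i) gives null controllability of a population whose cohort equation need not be null controllable in any time (see Proposition \ref{cost}). It is therefore out of reach of \cite{MTZ2} and of the method of characteristics of \cite{Sim}.
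\item Proposition \ref{local} controls Gevrey data for \eqref{cohort} in any dimension, for any positive Lipschitz drift and in any time. The control acts only near the sizes that are present in the data.
\item Corollary \ref{cor} identifies a sharp regularity threshold for the kernel and an exact generic control time.
\item Theorem \ref{inh} shows that the ranking of the two birth laws suggested by \cite{Sim} is reversed in the presence of a refuge with $\Lambda=0$.
\end{itemize}

\subsubsection{Sketch of the proofs}
For Theorem \ref{pos}, we leave the initial population alone and we eliminate each new cohort before it matures. A cohort is a sum of wave packets $e^{i\xi r}\chi(r)h(x)$. Each packet is controlled at cost $e^{C\sqrt{|\xi|}}$ by an iteration in which every control is a differential operator in $r$ applied to the freely evolving state. Differential operators do not enlarge supports, so the control stays in the window.

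For Theorem \ref{neg}, we perturb the kernel so that one Fourier coefficient of the size distribution obeys a closed equation. Null controllability of the population then bounds the cost of controlling this coefficient. This contradicts a lower bound obtained from an Agmon estimate and the Phragm\'en--Lindel\"of principle.

\subsubsection{Outline}
Section \ref{semi} introduces the cohort semigroup and the solutions. Theorems \ref{pos} and \ref{neg} are proved in Sections \ref{secpos} and \ref{secneg}, using Propositions \ref{local} and \ref{cost}. Section \ref{secinh} deals with inherited size. The two propositions are proved in Section \ref{app}.

\subsection{The cohort semigroup and the solutions}\label{semi}

The coefficients of \eqref{sys} are real, so we may work with complex-valued states and controls. For $\xi\in\R$, let
\[
H_\xi=-\Delta+i\xi v
\]
on $L^2(\Omega)$, with the Neumann condition. The semigroup $e^{-tH_\xi}$ is contractive and analytic. In particular each $e^{-tH_\xi}$ is injective. The semigroup $W(t)$ of \eqref{cohort} on $L^2(\Omega\times\R)$ is given by
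\begin{equation}\label{mult}
(W(t)f)^\xi=e^{-tH_\xi}f^\xi .
\end{equation}
Apply the Trotter formula for each $\xi$ and use dominated convergence. This shows that $W(t)$ is the strong limit of products of heat flows $e^{t\Delta/k}$ and shifts $f(x,r)\mapsto f(x,r-tv(x)/k)$. Writing $\operatorname{supp}_r$ for the support in $r$, we deduce that
\begin{equation}\label{speed}
\operatorname{supp}_rf\subset[p,q]\quad\Longrightarrow\quad \operatorname{supp}_rW(t)f\subset[p+v_-t,\ q+v_+t].
\end{equation}

Let $\bar g=g\circ G^{-1}$ and
\[
X=L^2\big(\Omega\times(0,\infty);\,dx\,dr/\bar g(r)\big),\qquad \HH=L^2(0,A;X).
\]
The map $y\mapsto z=g(s)y$, $r=G(s)$, is an isometry from $K$ onto $\HH$. Since $|\bar g'|\le\|g'\|_\infty\bar g$, the Trotter products also show that $W$ is a strongly continuous semigroup on $X$. Since $\int_0^\infty\bar g\,dr=S$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{moment}
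\|f^\xi\|_{L^2(\Omega)}\le\sqrt S\,\|f\|_X\qquad\text{for every }\xi\in\R .
\end{equation}
So for $f\in X$ the identity \eqref{mult} holds for every $\xi$. The function
\begin{equation}\label{exi}
e_\xi(r)=S^{-1}e^{i\xi r}\bar g(r)
\end{equation}
satisfies $(e_\xi h)^\xi=h$ and $\|e_\xi h\|_X=S^{-1/2}\|h\|$ for $h\in L^2(\Omega)$.

Let $\Pi(a)=\exp(-\int_0^a\mu)$ and $f=g\,mu$. The birth operator
\[
(\Gamma Z)(x,r)=\int_0^A\!\!\int_0^\infty\gamma(a,r',r)\,Z(x,a,r')\,dr'\,da
\]
is bounded from $\HH$ to $X$, with norm at most $C\sup|\gamma|$. The solution of \eqref{sys} is defined along the lines $t-a=\text{const}$:
\begin{equation}\label{mild}
\begin{aligned}
z(t,a)={}&\one_{a>t}\,\frac{\Pi(a)}{\Pi(a-t)}W(t)z_0(a-t)+\one_{a<t}\,\Pi(a)W(a)\,\Gamma z(t-a)\\
&+\int_0^{\min\{t,a\}}\frac{\Pi(a)}{\Pi(a-l)}W(l)f(t-l,a-l)\,dl .
\end{aligned}
\end{equation}
This is a linear Volterra equation. For any bounded $\Gamma:\HH\to X$, successive approximations give a unique solution $z\in C([0,T];\HH)$. By Gronwall's lemma, the map $(z_0,f)\mapsto z(T)$ depends continuously on $\Gamma$ in operator norm.

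If the system is null controllable in time $T$, then there is $M$ such that every $z_0$ has a null control with $\|f\|_{L^2(0,T;\HH)}\le M\|z_0\|_\HH$; see \cite[Proposition 12.1.2]{TW}. We then say that the \emph{cost is at most $M$}.

\subsection{Proof of Theorem \ref{pos}}\label{secpos}

\subsubsection{The proposition needed for the proof}
For $\kappa>0$ and $w\in L^2(\Omega\times\R)$ with bounded support, let
\[
\|w\|_\kappa=\sup_{\xi\in\R}\ e^{\kappa|\xi|^{1/2}}\|w^\xi\|_{L^2(\Omega)} .
\]
A \emph{Gevrey cutoff} is a function $\chi\in C_c^\infty(\R)$ such that $|\chi^{(k)}|\le C^{k+1}k^{5k/4}$ for all $k\ge1$. There are Gevrey cutoffs equal to $1$ on a given compact interval and supported in any given neighbourhood of it. They satisfy $|\chi^\xi|\le Ce^{-c|\xi|^{4/5}}$. Since $|\xi|^{1/2}$ is subadditive, multiplication by $\chi$ is bounded for each norm $\|\cdot\|_\kappa$. By \eqref{mult}, $W(t)$ does not increase these norms.

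\begin{proposition}\label{local}
Assume \emph{(H3)}. Let $\varepsilon\in(0,1]$, let $J$ be a bounded interval, and let $\chi$ be a Gevrey cutoff supported in $[p,q]$. There are $\kappa,C>0$ and a linear map $w_0\mapsto U$, defined for $\operatorname{supp}_rw_0\subset J$ and $\|w_0\|_\kappa<\infty$, such that
\[
\|U\|_{L^2((0,\varepsilon)\times\omega\times\R)}\le C\|w_0\|_\kappa,\qquad \operatorname{supp}_rU\subset[p,\ q+2v_+\varepsilon],
\]
and such that the solution of \eqref{cohort} with $w(0)=\chi w_0$ satisfies $w(\varepsilon)=0$.
\end{proposition}

The proof is in Section \ref{applocal}.

\subsubsection{Proof of the theorem}
Let $T>A+T_1$. Choose $\alpha$ with $T_1<\alpha<\min\{a_2,\hat a\}$ and $A+\alpha\le T$. By shrinking the window we may assume that $r_2<\infty$, while keeping (H5). By (H5), we can choose $\delta>0$ and then $\varepsilon\in(0,1]$ so small that
\begin{gather*}
2v_+\varepsilon\le\delta,\qquad r_1+2\delta\le r_2-2\delta,\qquad r_e+v_+(a_1+\varepsilon)\le r_2-2\delta,\\
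\max\{a_1,\ (r_1+\delta)/v_-\}+2\varepsilon\le\alpha .
\end{gather*}
Let $\chi$ be a Gevrey cutoff supported in $[r_1,r_2-\delta]$ and equal to $1$ on $[r_1+\delta,r_2-2\delta]$. Let $\kappa$ be given by Proposition \ref{local} with $J=[0,r_2]$. Put $\alpha_i=a_1+(i+1)\varepsilon$ for $i\ge0$.

\smallbreak
\textbf{Step 1: a new cohort is regular.} For $Z\in\HH$, let $w_0=W(\alpha_0)\Gamma Z$. We claim that
\begin{equation}\label{reg}
\|w_0\|_\kappa\le C\|Z\|_\HH .
\end{equation}
As in \eqref{moment}, we have $\|(\Gamma Z)^\xi\|\le\sqrt{AS}\,\sup_{a,r'}|\gamma^\xi(a,r')|\,\|Z\|_\HH$. This proves \eqref{reg} in case (i).

In case (ii) we only know that $|\gamma^\xi|\le C$. We use \cite[Theorem 1.2]{CZG}: if $v$ is smooth and has no critical point in $\overline\Omega$, then
\[
\|e^{-tH_\xi}\|\le C_1e^{-C_2|\xi|^{2/3}t}\qquad(|\xi|\ge1,\ t\ge0),
\]
with $C_1,C_2>0$. Since $\alpha_0>0$, \eqref{reg} follows again.

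\smallbreak
\textbf{Step 2: a new cohort can be eliminated before age $\alpha$.} Define
\[
w_{i+1}=W(\varepsilon)\big((1-\chi)w_i\big).
\]
We claim that $\operatorname{supp}_rw_i\subset[v_-\alpha_i,\ r_2-2\delta]$. For $i=0$ this follows from \eqref{speed} and $\operatorname{supp}_r\Gamma Z\subset[0,r_e]$. If it holds for $i$, then $(1-\chi)w_i$ vanishes for $r>r_1+\delta$, and \eqref{speed} gives the claim for $i+1$.

Let $I$ be the first index with $v_-\alpha_I\ge r_1+\delta$. Then $(1-\chi)w_I=0$ and $\alpha_{I+1}\le\alpha$. By \eqref{reg}, $\|w_i\|_\kappa\le C\|Z\|_\HH$ for $i\le I$.

On each age interval $(\alpha_i,\alpha_{i+1})$ with $0\le i\le I$, apply the control of Proposition \ref{local} that steers $\chi w_i$ to zero. By linearity, the solution of \eqref{cohort} issued from $\Gamma Z$ equals $w_i$ at age $\alpha_i$. It therefore vanishes at age $\alpha_{I+1}$.

We have built a control $\mathcal CZ$, linear and bounded in $Z$, and supported in $\{a_1\le a\le\alpha,\ r_1\le r\le r_2\}$. The corresponding solution $w[Z]$ satisfies
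\[
w[Z](0)=\Gamma Z,\qquad w[Z](a)=0\quad\text{for }a\ge\alpha .
\]

\smallbreak
\textbf{Step 3: the population.} Let $z^\flat(t,a)$ be the first term on the right of \eqref{mild}. It describes the survivors of the initial population, and $z^\flat(t)=0$ for $t\ge A$. For $a>t$ set $z=z^\flat$ and $f=0$. For $a<t$ set
\[
z(t,a)=\Pi(a)\,w[z^\flat(t-a)](a),\qquad f(t,a)=\Pi(a)\,\big(\mathcal Cz^\flat(t-a)\big)(a).
\]
The function $f$ is supported in the control region. The weight $1/\bar g$ is bounded on $[0,r_2]$, so
\[
\|f\|^2_{L^2(0,T;\HH)}\le C\int_0^A\|z^\flat(t)\|_\HH^2\,dt\le C\|z_0\|_\HH^2 .
\]
The difference $z-z^\flat$ vanishes for $a\ge\alpha$, and $\gamma$ vanishes for $a<\hat a$. Hence $\Gamma z(t)=\Gamma z^\flat(t)$, and $z$ solves \eqref{mild}.

At time $T$ we have $z(T,a)=0$ for $a\ge\alpha$. For $a<\alpha$ we have $T-a>A$, so $z^\flat(T-a)=0$ and again $z(T,a)=0$. \qed

\subsection{Proof of Theorem \ref{neg}}\label{secneg}

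\subsubsection{The results needed for the proof}
Let $C_T(\xi)\in(0,+\infty]$ be the cost of null controllability in time $T$ of
\[
V'+H_\xi V=\one_\omega U
\]
in $L^2(\Omega)$. By duality \cite[Theorem 11.2.1]{TW} and complex conjugation, it is the best constant in
\begin{equation}\label{obs}
\|e^{-TH_\xi}h\|_{L^2(\Omega)}\le C_T(\xi)\,\|e^{-tH_\xi}h\|_{L^2((0,T)\times\omega)} .
\end{equation}

\begin{proposition}\label{cost}
Assume \emph{(H3)} and \emph{(H6)}, and let $0<T<T_*$. There are $c>0$ and a sequence $\xi_j\to+\infty$ such that $C_T(\xi_j)\ge e^{c\sqrt{\xi_j}}$.
\end{proposition}

The proof is in Section \ref{appcost}. The next lemma relates $C_T(\xi)$ to the population.

\begin{lemma}\label{closed}
Let $\Gamma:\HH\to X$ be bounded. Suppose that there are $\xi\in\R$ and a nonzero $b\in L^\infty(0,A)$, $b\ge0$, such that
\begin{equation}\label{closure}
(\Gamma Z)^\xi=\int_0^Ab(a)Z^\xi(a)\,da\qquad\text{for all }Z\in\HH .
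\end{equation}
Let $\lambda$ be the real root of $\int_0^Ab(a)\Pi(a)e^{-\lambda a}da=1$. If \eqref{mild} is null controllable in time $T$ with cost at most $M$, then
\[
C_T(\xi)\le Me^{|\lambda|T}.
\]
\end{lemma}

\begin{proof}
We use Fisher's reproductive value
\[
\phi(a)=\int_a^Ab(l)\,\frac{\Pi(l)}{\Pi(a)}\,e^{-\lambda(l-a)}\,dl .
\]
It is bounded, and it satisfies $\phi(0)=1$, $\phi(A)=0$ and $\phi'=(\mu+\lambda)\phi-b$.

Let $z$ solve \eqref{mild}, and put
\[
\tilde z(t,a)=e^{-\lambda t}e^{-(T-t)H_\xi}z^\xi(t,a),\qquad \tilde f(t,a)=e^{-\lambda t}e^{-(T-t)H_\xi}f^\xi(t,a).
\]
By \eqref{mult} and \eqref{mild}, along almost every line $t-a=\text{const}$ we have
\[
(\partial_t+\partial_a)(\phi\tilde z)=-b\tilde z+\phi\tilde f .
\]
By \eqref{closure}, $\tilde z(t,0)=\int_0^Ab\tilde z\,da$. Integrate over $(0,T)\times(0,A)$. The boundary term at $a=0$ cancels the term $-b\tilde z$. With $V(t)=\int_0^A\phi\,z^\xi(t,a)\,da$, we obtain
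\[
e^{-\lambda T}V(T)=e^{-TH_\xi}V(0)+\int_0^Te^{-(T-t)H_\xi}U(t)\,dt,\qquad U(t)=e^{-\lambda t}\int_0^A\phi f^\xi\,da .
\]
The function $U(t)$ vanishes outside $\omega$.

Given $h\in L^2(\Omega)$, take $z_0=\|\phi\|_{L^2}^{-2}\,\phi\,e_\xi\,h$, with $e_\xi$ as in \eqref{exi}. Then $V(0)=h$ and $\|z_0\|_\HH=\|h\|/(\sqrt S\,\|\phi\|_{L^2})$. Let $f$ be a null control for $z_0$ with $\|f\|\le M\|z_0\|$. Then $U$ steers $h$ to zero, and \eqref{moment} gives
\[
\|U\|\le e^{|\lambda|T}\sqrt S\,\|\phi\|_{L^2}\|f\|\le Me^{|\lambda|T}\|h\| .\qedhere
\]
\end{proof}

One high Fourier coefficient of the kernel can be prescribed by a small perturbation.

\begin{lemma}\label{perturb}
Let $1<\theta_1<\theta$, and let $\mathcal V$ be a nonempty open subset of $\BB_\theta$. There is $\eta_0$ with the following property. For every $\eta\ge\eta_0$ and every continuous function $\Theta:[\hat a,A]\times[0,\infty)\to\mathbb C$ with $|\Theta|\le1$, some kernel in $\mathcal V$ satisfies
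\[
\gamma^\eta(a,r')=e^{-\eta^{1/\theta_1}}\,\Theta(a,r')\qquad(a\ge\hat a).
\]
\end{lemma}

\begin{proof}
Let $\chi_1\ge0$ be a nonzero function of Gevrey order $\theta_1$ supported in $[0,r_e]$. All the norms $p_k(\chi_1)$ are finite. Adding a small multiple of $\chi_1(r)$ to an element of $\mathcal V$, for $a\ge\hat a$, we obtain $\gamma_0\in\mathcal V$ and $\delta>0$ with $\gamma_0\ge\delta\chi_1$ for $a\ge\hat a$. For such $a$ we look for
\[
\gamma=\gamma_0+\operatorname{Re}\big(c(a,r')e^{i\eta r}\big)\chi_1(r).
\]
The required identity reads
\[
\tfrac12\big(c\,\chi_1^0+\bar c\,\chi_1^{2\eta}\big)=e^{-\eta^{1/\theta_1}}\Theta-\gamma_0^\eta ,
\]
where $\chi_1^0$ and $\chi_1^{2\eta}$ are values of the Fourier transform. For large $\eta$ we have $|\chi_1^{2\eta}|\le\chi_1^0/2$. The equation then has a unique solution $c$, which is continuous, and
\[
\sup|c|\le C\big(e^{-\eta^{1/\theta_1}}+\sup|\gamma_0^\eta|\big).
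\]
Thus $e^{k\eta^{1/\theta}}\sup|c|\to0$ as $\eta\to\infty$, for each $k$ and uniformly in $\Theta$. In particular $\gamma\ge0$ for large $\eta$. By subadditivity of $|\xi|^{1/\theta}$,
\[
p_k(\gamma-\gamma_0)\le e^{k\eta^{1/\theta}}\sup|c|\ p_k(\chi_1)\longrightarrow0 .
\]
Hence $\gamma\in\mathcal V$ for large $\eta$.
\end{proof}

\subsubsection{Proof of the theorem}
Let $E_{T,M}$ be the set of $\beta\in\BB_\theta$ for which \eqref{sys} is null controllable in time $T$ with cost at most $M$. This set is closed. Indeed, suppose that $\beta_j\in E_{T,M}$ converges to $\beta$. The null controls of a given $z_0$ are bounded, and any weak limit of them is a null control for $\beta$, by continuity with respect to $\Gamma$.

Null controllability in time $T$ implies null controllability in all later times. So countably many pairs $(T,M)$ suffice. By Baire's theorem, it is enough to show that $E_{T,M}$ contains no nonempty open set $\mathcal V$, for $T$ in the stated range. Suppose that it does.

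\smallbreak
\textbf{Proof of (i).} Here $\theta>2$ and $T<T_*$. Fix $\theta_1\in(2,\theta)$. For large $\xi$, apply Lemma \ref{perturb} with $\eta=\xi$ and $\Theta(a,r')=e^{-i\xi r'}$. The resulting kernel satisfies \eqref{closure} with
\[
b=e^{-\xi^{1/\theta_1}}\one_{[\hat a,A]}.
\]
For large $\xi$ the root $\lambda$ is negative, and
\[
1\ge e^{-\xi^{1/\theta_1}}e^{|\lambda|\hat a}\int_{\hat a}^A\Pi(a)\,da .
\]
So $|\lambda|\le C\xi^{1/\theta_1}$. Lemma \ref{closed} gives $C_T(\xi)\le M\exp(CT\xi^{1/\theta_1})$ for all large $\xi$. Since $1/\theta_1<1/2$, this contradicts Proposition \ref{cost}.

\smallbreak
\textbf{Proof of (ii).} We may assume that $T>a_1$, so that $t_0:=T-a_1$ lies in $(0,\min\{A,T_*\})$. Fix a nonzero continuous function $b$, with $0\le b\le1$ and with compact support in $(\max\{\hat a,t_0\},A)$. Put
\[
c_b=\int_{t_0}^A b(a)\frac{\Pi(a)}{\Pi(a-t_0)}\,da>0 .
\]
By Proposition \ref{cost}, there is $\xi$ such that $C_{t_0}(\xi)>AM/c_b$. Apply Lemma \ref{perturb} with any $\theta_1\in(1,\theta)$, with $\eta=\eta_0$, and with $\Theta(a,r')=b(a)e^{-i\xi r'}$. We obtain a kernel in $\mathcal V$ for which $(\Gamma Z)^\eta$ is a fixed nonzero multiple of $\int_0^A bZ^\xi\,da$.

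Given $h\in L^2(\Omega)$, take $z_0(a)=e_\xi h$ for all $a$. Let $f$ be a null control in time $T$ with
\[
\|f\|\le M\|z_0\|=M\sqrt{A/S}\,\|h\|.
\]
We claim that $(\Gamma z(t_0))^\eta=0$. If $a_1=0$, this is clear, since $t_0=T$. If $a_1>0$, then for almost every $a<a_1$ formula \eqref{mild} gives
\[
0=z^\eta(T,a)=\Pi(a)\,e^{-aH_\eta}\big(\Gamma z(T-a)\big)^\eta .
\]
The claim follows from the injectivity of $e^{-aH_\eta}$ and the continuity of $z$ in time.

Consequently $\int_0^A b(a)z^\xi(t_0,a)\,da=0$. Since $a>t_0$ on the support of $b$, formula \eqref{mild} turns this into
\[
0=c_b\,e^{-t_0H_\xi}h+\int_0^{t_0}e^{-lH_\xi}\Big(\int_{t_0}^A b(a)\frac{\Pi(a)}{\Pi(a-l)}f^\xi(t_0-l,a-l)\,da\Big)dl .
\]
The function in parentheses vanishes outside $\omega$. By \eqref{moment}, its norm in $L^2((0,t_0)\times\omega)$ is at most $\sqrt{AS}\,\|f\|\le AM\|h\|$. Hence $C_{t_0}(\xi)\le AM/c_b$, which contradicts the choice of $\xi$. \qed

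\section{Habitat-dependent growth with inherited size}\label{secinh}

\subsection{The model}
We now replace the birth law in \eqref{sys} by the second law of \cite{Sim},
\begin{equation}\label{inhlaw}
y(x,0,s,t)=\int_0^Ab(a)\,y(x,a,s,t)\,da .
\end{equation}
Here $b\in L^\infty(0,A)$ is nonnegative and not zero almost everywhere. The other equations are unchanged.

\subsection{Main result and comments}

\begin{theorem}\label{inh}
Assume \emph{(H1)--(H3)} and \emph{(H6)}. For any window, the system with the birth law \eqref{inhlaw} is not null controllable in any time $T<T_*$. In particular, if $\Lambda=0$, it is not null controllable in any time.
\end{theorem}

In the same habitat, under (H5), every kernel of $\BB_2$ gives null controllability in all times $T>A+T_1$. The condition $G(S)=+\infty$ is essential in Theorem \ref{inh}. If $G(S)$ were finite, every lineage would reach the maximal size by the time $G(S)/v_-$, and the population would vanish without control.

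\subsection{Proof of Theorem \ref{inh}}
The birth operator is $\Gamma Z=\int_0^Ab(a)Z(a)\,da$. It satisfies \eqref{closure} for every $\xi$, with the same $b$ and hence the same root $\lambda$. By Lemma \ref{closed}, null controllability in time $T$ would imply $\sup_\xi C_T(\xi)<\infty$. For $T<T_*$ this contradicts Proposition \ref{cost}. \qed

\section{Appendix}\label{app}

\subsection{Control of an auxiliary system with a large imaginary potential}
In this subsection and in Lemma \ref{step}, constants depend only on $\Omega$, $\omega$ and $v$. For $\varepsilon\in(0,1]$ and $N\ge1$, put
\[
Q_\varepsilon=(0,\varepsilon)\times\Omega,\qquad \Sigma_\varepsilon=(0,\varepsilon)\times\partial\Omega,\qquad q_\varepsilon=(0,\varepsilon)\times\omega,\qquad \tau(t)=\frac{N\varepsilon^2}{4t(\varepsilon-t)}\ge N .
\]

We use the Carleman estimate of Fern\'andez-Cara, Gonz\'alez-Burgos, Guerrero and Puel \cite[Theorem 1]{FGGP}. We fix their parameter $\lambda$ and take their parameter $s$ equal to $N\varepsilon^2/4$. The estimate then reads as follows. There are a positive function $\psi_0\in C^2(\overline\Omega)$ and a constant $C_0$, both depending only on $\Omega$ and $\omega$, with this property. Let $N\ge C_0/\varepsilon$ and $\rho=e^{-\tau\psi_0}$. Let $\varphi\in L^2(0,\varepsilon;H^1(\Omega))\cap C([0,\varepsilon];L^2(\Omega))$ be a weak solution of
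\[
-\partial_t\varphi-\Delta\varphi=f_1\in L^2(Q_\varepsilon),\qquad \partial_\nu\varphi=f_2\in L^2(\Sigma_\varepsilon).
\]
Then
\begin{equation}\label{FGGP}
\begin{aligned}
\mathcal I(\varphi)&:=\int_{Q_\varepsilon}\rho^2\big(\tau|\nabla\varphi|^2+\tau^3|\varphi|^2\big)+\int_{\Sigma_\varepsilon}\rho^2\tau^2|\varphi|^2\\
&\le C_0\Big(\int_{Q_\varepsilon}\rho^2|f_1|^2+\int_{\Sigma_\varepsilon}\rho^2\tau|f_2|^2+\int_{q_\varepsilon}\rho^2\tau^3|\varphi|^2\Big).
\end{aligned}
\end{equation}

Treating $i\xi v\varphi$ as a source term would require $N\gtrsim|\xi|^{2/3}$. The next lemma lowers the exponent to $1/2$. Zhu and Zhuge \cite{ZZ} obtained this gain for real Lipschitz potentials and the Dirichlet condition, by redoing the Carleman computation. We obtain it by freezing the potential on small sets.

\begin{lemma}\label{carleman}
There are $C_*\ge1$ and $C$ such that the following holds whenever
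\begin{equation}\label{Nlarge}
N\ge C_*\big(\varepsilon^{-1}+|\xi|^{1/2}\big).
\end{equation}
Every solution of $P^*\varphi:=-\partial_t\varphi+H_{-\xi}\varphi\in L^2(Q_\varepsilon)$, with $\varphi(\varepsilon)\in L^2(\Omega)$, satisfies
\[
\mathcal I(\varphi)\le C\Big(\int_{Q_\varepsilon}\rho^2|P^*\varphi|^2+\int_{q_\varepsilon}\rho^2\tau^3|\varphi|^2\Big).
\]
\end{lemma}

\begin{proof}
Let $h>0$. By rescaling a periodic partition of unity, we find real smooth functions $\chi_j$ on $\R^n$, with supports of diameter at most $Ch$, such that
\[
\sum_j\chi_j^2=1,\qquad \sum_j|\nabla\chi_j|^2\le Ch^{-2},\qquad \sum_j|\Delta\chi_j|^2\le Ch^{-4}.
\]
Keep those whose support meets $\overline\Omega$, and choose $x_j\in\overline\Omega\cap\operatorname{supp}\chi_j$. The function $\varphi_j=e^{i\xi v(x_j)t}\chi_j\varphi$ solves
\begin{align*}
-\partial_t\varphi_j-\Delta\varphi_j&=e^{i\xi v(x_j)t}\big(\chi_jP^*\varphi+i\xi(v-v(x_j))\chi_j\varphi-2\nabla\chi_j\cdot\nabla\varphi-\varphi\,\Delta\chi_j\big),\\
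\partial_\nu\varphi_j&=e^{i\xi v(x_j)t}\,\varphi\,\partial_\nu\chi_j .
\end{align*}
We have $\sum|\varphi_j|^2=|\varphi|^2$. Since $\sum\chi_j\nabla\chi_j=0$, we also have $\sum|\nabla\varphi_j|^2\ge|\nabla\varphi|^2$.

Apply \eqref{FGGP} to each $\varphi_j$ and sum. As $|v-v(x_j)|\le Ch$ on the support of $\chi_j$, we get the desired inequality with the additional term
\[
C\int_{Q_\varepsilon}\rho^2\big((\xi^2h^2+h^{-4})|\varphi|^2+h^{-2}|\nabla\varphi|^2\big)+Ch^{-2}\int_{\Sigma_\varepsilon}\rho^2\tau|\varphi|^2
\]
on the right. Take $h^{-2}=\delta N$ with $\delta\in(0,1)$. Since $\tau\ge N\ge1$ and $\xi^2\le N^4/C_*^4$, this term is at most $C(\delta+\delta^{-1}C_*^{-4})\,\mathcal I(\varphi)$. It is absorbed by choosing first $\delta$ small and then $C_*\ge C_0$ large.
\end{proof}

Let $Y$ be the space of functions on $Q_\varepsilon$ with $\|F\|_Y=\|\rho^{-1}F\|_{L^2(Q_\varepsilon)}<\infty$. Note that $\|F\|_{L^2(Q_\varepsilon)}\le\|F\|_Y$.

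\begin{lemma}\label{source}
Under \eqref{Nlarge}, there are linear operators $\mathcal S:Y\to Y$ and $\mathcal U:Y\to L^2(q_\varepsilon)$ with
\[
\|\mathcal S\|\le CN^{-3/2},\qquad \|\mathcal U\|\le C,
\]
such that $w=\mathcal SF$ solves
\[
\partial_tw+H_\xi w=F+\one_\omega\,\mathcal UF,\qquad w(0)=w(\varepsilon)=0 .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be as in Lemma \ref{carleman}. That lemma gives
\[
\Big|\int_{Q_\varepsilon} F\bar\varphi\Big|\le CN^{-3/2}\|F\|_Y\,\big\|(\rho P^*\varphi,\ \rho\tau^{3/2}\varphi)\big\|_{L^2(Q_\varepsilon)\times L^2(q_\varepsilon)} .
\]
Apply the Riesz theorem on the closure of the space of these pairs. It provides a representing pair $(F',F'')$, linear in $F$, of norm at most $CN^{-3/2}\|F\|_Y$. Put $\mathcal SF=\rho F'$ and $\mathcal UF=-\rho\tau^{3/2}F''$. The two bounds follow, because $\rho\tau^{3/2}\le C$. Moreover,
\[
\int_{Q_\varepsilon}(F+\one_\omega\mathcal UF)\,\bar\varphi=\int_{Q_\varepsilon}\mathcal SF\ \overline{P^*\varphi}.
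\]
Let $w$ be the solution with source $F+\one_\omega\mathcal UF$ and $w(0)=0$. The left side equals $\int_{Q_\varepsilon} w\,\overline{P^*\varphi}+\langle w(\varepsilon),\varphi(\varepsilon)\rangle$. Since $P^*\varphi$ and $\varphi(\varepsilon)$ are arbitrary, $w=\mathcal SF$ and $w(\varepsilon)=0$.
\end{proof}

\subsection{Proof of Proposition \ref{local}}\label{applocal}
We combine two classical ideas. Controls are built from derivatives of a Gevrey function, as in the flatness method \cite{LMR}. They are applied on shorter and shorter intervals, as in the method of Lebeau and Robbiano \cite{LR}. Here the gain at each step comes from the factor $N^{-3/2}$ of Lemma \ref{source}, and no dissipation is used. Unmarked norms are $L^2$ norms in all the variables.

\begin{lemma}\label{step}
Let $\varepsilon\in(0,1]$, and let $N$ be an integer satisfying \eqref{Nlarge}. Let $f\in C_c^\infty(\R;L^2(\Omega))$ be supported in $[p,q]$. There are $U$ and $f^+$, linear in $f$ and supported in $p\le r\le q+2v_+\varepsilon$, such that the control $e^{i\xi r}U$ steers \eqref{cohort} from $e^{i\xi r}f$ to $e^{i\xi r}f^+$ in time $\varepsilon$. They satisfy
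\begin{align}
\|U\|&\le e^{CN}\max_{0\le k<N}N^{-3k/2}\|\partial_r^kf\|,\label{stepU}\\
\|\partial_r^lf^+\|&\le e^{CN}N^{-3N/2}\|\partial_r^{N+l}f\|\qquad\text{for all }l\ge0 .\label{stepf}
\end{align}
\end{lemma}

\begin{proof}
After conjugation by $e^{i\xi r}$, the operator in \eqref{cohort} becomes
\[
\mathcal P=\partial_t+H_\xi+v\partial_r ,
\]
where we write $t$ for the age. Its semigroup $W_\xi(t)=e^{-i\xi r}W(t)e^{i\xi r}$ is contractive, commutes with $\partial_r$, and satisfies \eqref{speed}.

Let $\vartheta$ be smooth, equal to $1$ on $[0,\varepsilon/3]$ and to $0$ on $[2\varepsilon/3,\varepsilon]$, with $|\vartheta'|\le C/\varepsilon$. Let $\mathcal S$ and $\mathcal U$ act on $(t,x)$ for each fixed $r$. They commute with $\partial_r$ and do not enlarge supports in $r$. Define
\[
F_0=-\vartheta'(t)\,W_\xi(t)f,\qquad F_{k+1}=-v\,\mathcal S\,\partial_rF_k .
\]
All the $F_k$ are supported in $p\le r\le q+v_+\varepsilon$. On the support of $\vartheta'$ we have $\tau\le9N/8$, and $1/\varepsilon\le N$. Therefore
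\begin{equation}\label{Fk}
\|\partial_r^lF_k\|_{L^2(\R;Y)}\le e^{CN}\big(CN^{-3/2}\big)^k\,\|\partial_r^{k+l}f\| .
\end{equation}

We have $\mathcal P(\vartheta W_\xi f)=-F_0$. By Lemma \ref{source},
\[
\mathcal P(\mathcal SF_k)=F_k-F_{k+1}+\one_\omega\,\mathcal UF_k .
\]
Put
\[
U=\sum_{k<N}\mathcal UF_k,\qquad w(t)=\vartheta(t)W_\xi(t)f+\sum_{k<N}(\mathcal SF_k)(t)+\int_0^tW_\xi(t-t')F_N(t')\,dt' .
\]
The sum telescopes, so $\mathcal Pw=\one_\omega U$. Moreover $w(0)=f$, and
\[
f^+:=w(\varepsilon)=\int_0^\varepsilon W_\xi(\varepsilon-t)F_N(t)\,dt .
\]
The estimates follow from \eqref{Fk}, and the support property follows from \eqref{speed}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Constants may now depend on $\varepsilon$ and $\chi$, but not on $\xi$.

\smallbreak
\textbf{Step 1: one wave packet.} Let $\xi\in\R$, $h\in L^2(\Omega)$ and $f_0=\chi(r)h(x)$. Let $N_0$ be the least integer with $N_0\ge C_*(2/\varepsilon+|\xi|^{1/2})$. For $j\ge0$, put
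\[
\varepsilon_j=2^{-j-1}\varepsilon,\qquad N_j=2^jN_0,\qquad \ell_j=\sum_{i<j}N_i=N_j-N_0 .
\]
Each pair $(\varepsilon_j,N_j)$ satisfies \eqref{Nlarge}, and $\sum\varepsilon_j=\varepsilon$.

Apply Lemma \ref{step} on consecutive intervals of lengths $\varepsilon_j$. We obtain controls $U_j$ and states $f_{j+1}=f_j^+$, all supported in $p\le r\le q+2v_+\varepsilon$. Since $\sum_{i<j}(j-i)N_i\le2N_j$, we have
\[
\prod_{i<j}N_i^{-3N_i/2}\le 2^{3N_j}N_j^{-3\ell_j/2}.
\]
Iterating \eqref{stepf} therefore gives
\[
\|\partial_r^kf_j\|\le e^{CN_j}N_j^{-3\ell_j/2}\,\|\chi^{(k+\ell_j)}\|\,\|h\| .
\]
For $k<N_j$ we have $k+\ell_j<2N_j$, so $\|\chi^{(k+\ell_j)}\|\le e^{CN_j}N_j^{5(k+\ell_j)/4}$. Together with \eqref{stepU}, this yields
\[
\|f_j\|+\|U_j\|\le e^{CN_j}N_j^{-\ell_j/4}\,\|h\| .
\]

For $j\ge1$ we have $\ell_j\ge N_j/2$, so the right side is at most $(e^CN_j^{-1/8})^{N_j}\|h\|$. The series $\sum_{N\ge1}(e^CN^{-1/8})^N$ converges. Hence $f_j\to0$, and
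\[
\sum_{j\ge0}\|U_j\|\le\big(e^{CN_0}+C\big)\|h\|\le C_3\,e^{C_3|\xi|^{1/2}}\|h\| .
\]
The concatenation of the controls $e^{i\xi r}U_j$ thus belongs to $L^2$. The corresponding solution of \eqref{cohort} is continuous in time, so it vanishes at time $\varepsilon$. We have steered $e^{i\xi r}\chi h$ to zero by a control that is linear in $h$.

\smallbreak
\textbf{Step 2: superposition.} Take an interval of length $L$ containing $J\cup[p,q]$, and put $\xi_k=2\pi k/L$. Expanding $w_0$ in a Fourier series on this interval gives
\[
\chi w_0=\frac1L\sum_{k\in\mathbb Z}e^{i\xi_kr}\,\chi(r)\,w_0^{\xi_k}(x).
\]
Let $\kappa=C_3+1$. The controls given by Step 1 for the terms of this series have norms at most $Ce^{-|\xi_k|^{1/2}}\|w_0\|_\kappa$. Their sum has the required properties.
\end{proof}

\subsection{Proof of Proposition \ref{cost}}\label{appcost}
Lower bounds of this kind are obtained in \cite{BHHR,DR}, in one dimension, from the spectral analysis of $H_\xi$. The argument below needs no eigenfunction of $H_\xi$.

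The constant in \eqref{obs} does not change if we add a constant to $v$ or replace $v$ by $-v$. So we may assume that $v\ge0=v(x_0)$. Put $\delta=d/5$, so that $v\ge5\delta$ on $\omega$. Let $D\subset\Omega$ be a ball centred at $x_0$ on which $v\le\delta$. We test \eqref{obs} with $h=\one_D$. Put
\[
c_0=\frac{\delta^{3/2}}{4\|\nabla v\|_\infty}.
\]
By \eqref{Tstar}, the assumption $T<T_*$ means that $T\sqrt{2\lambda_B\Lambda}<c_0$.

\smallbreak
\textbf{Step 1: the observation is exponentially small.} Let $\xi\ge1$ and $\sigma\in\R$, and put $R(\sigma)=(H_\xi+1-i\sigma)^{-1}$. We claim that, in operator norm,
\begin{equation}\label{agmon}
\|\one_\omega R(\sigma)\one_D\|\le\frac{\|R(\sigma)\|}{e^{c_0\sqrt\xi}-1}.
\end{equation}

Suppose first that $\sigma\le3\delta\xi$. We use the Agmon weight
\[
\Phi=\exp\big(c_0\sqrt\xi\,\psi/\delta\big)-1,\qquad \psi=\max\{v-4\delta,\ 0\}.
\]
It vanishes on $D$, and $\Phi\ge e^{c_0\sqrt\xi}-1$ on $\omega$. We have $\xi v-\sigma\ge\delta\xi$ wherever $\Phi\ne0$. Also
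\[
|\nabla\Phi|^2\le\frac{\delta\xi}{16}(\Phi+1)^2 .
\]
Let $w=R(\sigma)f$, with $f$ supported in $D$. Testing the equation for $w$ with $\Phi^2\bar w$ gives
\[
\|\Phi\nabla w\|^2+\|\Phi w\|^2+i\int_\Omega(\xi v-\sigma)\Phi^2|w|^2=-2\int_\Omega\Phi\,\bar w\,\nabla w\cdot\nabla\Phi .
\]
The real part gives $\|\Phi\nabla w\|\le2\|w\nabla\Phi\|$. The imaginary part then gives
\[
\delta\xi\,\|\Phi w\|^2\le4\|w\nabla\Phi\|^2\le\frac{\delta\xi}2\big(\|\Phi w\|^2+\|w\|^2\big).
\]
Thus $\|\Phi w\|\le\|w\|$, which proves \eqref{agmon} in this case.

If $\sigma>3\delta\xi$, take $\psi=\max\{2\delta-v,\ 0\}$ instead. Now $\Phi$ vanishes on $\omega$, it is at least $e^{c_0\sqrt\xi}-1$ on $D$, and $\xi v-\sigma\le-\delta\xi$ wherever $\Phi\ne0$. Repeat the computation for $w=R(\sigma)^*f$, with $f$ supported in $\omega$. It bounds the adjoint $\one_DR(\sigma)^*\one_\omega$, and \eqref{agmon} follows.

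The numerical range of $H_\xi$ lies in $[0,\infty)+i[0,\xi\max v]$. Hence
\[
\int_\R\|R(\sigma)\|^2\,d\sigma\le\pi+\xi\max v .
\]
We have $R(\sigma)=\int_0^\infty e^{i\sigma t}e^{-t}e^{-tH_\xi}dt$. So Plancherel's theorem and \eqref{agmon} give
\begin{equation}\label{small}
\|e^{-tH_\xi}\one_D\|_{L^2((0,T)\times\omega)}\le Ce^T\sqrt\xi\ e^{-c_0\sqrt\xi}.
\end{equation}

\smallbreak
\textbf{Step 2: the final state is larger along a sequence.} Choose $\Lambda'>\Lambda$ and $c_1$ such that
\[
T\sqrt{2\lambda_B\Lambda'}<c_1<c_0 .
\]
The function
\[
\Psi(\zeta)=\big\langle e^{-T(-\Delta+\zeta v)}\one_D,\one_D\big\rangle
\]
is entire. It is bounded on $\operatorname{Re}\zeta\ge0$, because $v\ge0$.

Let $\zeta>0$ be large. Let $\varphi$ be the first Dirichlet eigenfunction of the ball with centre $x_0$ and radius $\ell=(\lambda_B/(\Lambda'\zeta))^{1/4}$. We normalize it to be positive with maximum $1$, and we extend it by zero. Then $0\le\varphi\le\one_D$, and
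\[
\int_\Omega\big(|\nabla\varphi|^2+\zeta v\varphi^2\big)\le\big(\lambda_B\ell^{-2}+\zeta\Lambda'\ell^2\big)\|\varphi\|^2=2\sqrt{\lambda_B\Lambda'\zeta}\ \|\varphi\|^2 .
\]
For real $\zeta$ the semigroup is self-adjoint and preserves positivity. Positivity, followed by Jensen's inequality for the spectral measure of $\varphi$, gives
\begin{equation}\label{real}
\Psi(\zeta)\ge\big\langle e^{-T(-\Delta+\zeta v)}\varphi,\varphi\big\rangle\ge C^{-1}\zeta^{-n/4}\exp\big(-2T\sqrt{\lambda_B\Lambda'\zeta}\big).
\end{equation}

Suppose that $|\Psi(i\xi)|e^{c_1\sqrt\xi}$ were bounded for $\xi>0$. Since $|\Psi(-i\xi)|=|\Psi(i\xi)|$, the function $\Psi(\zeta)e^{c_1\sqrt{2\zeta}}$ would be bounded on the imaginary axis. It has order at most $1/2$ in the right half-plane. By the Phragm\'en--Lindel\"of principle it would be bounded there. This contradicts \eqref{real}, because $\sqrt2\,c_1>2T\sqrt{\lambda_B\Lambda'}$.

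Hence there is a sequence $\xi_j\to+\infty$ such that
\[
|D|^{1/2}\,\|e^{-TH_{\xi_j}}\one_D\|\ge|\Psi(i\xi_j)|\ge e^{-c_1\sqrt{\xi_j}} .
\]
Together with \eqref{obs} and \eqref{small}, this gives $C_T(\xi_j)\ge e^{c\sqrt{\xi_j}}$ for large $j$, for any $c\in(0,c_0-c_1)$. \qed

\section*{Conclusion}

When growth depends on the habitat, the birth law can decide whether the population is null controllable at all. Assume (H1)--(H3), (H5), and (H6) with $\Lambda=0$. Then:
\begin{itemize}
\item every kernel of $\BB_2$ gives null controllability in all times $T>A+T_1$, and this time is generically optimal when $T_1=a_1$;
\item for $\theta>2$, a generic kernel of $\BB_\theta$ gives null controllability in no time;
\item inherited size gives null controllability in no time.
\end{itemize}

Three points are not settled here. When $T_1>a_1$, we only locate the generic minimal time in $[A+a_1,\ A+T_1]$. When $\Lambda>0$, we do not know whether kernels rougher than $\BB_2$ allow null controllability in large time. Finally, we have not treated a finite growth time $G(S)$ or a mortality that depends on size.

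\end{document}
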